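# Failure Probability of Randomly Initialized Proximal Variable Smoothing for Two Nonsmooth Factorization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how likely the proximal variable smoothing of Kume and Yamada is to miss the global minimum after $T$ iterations when nothing but its initial point is random. We answer this for two problems that can have non-global local minimizers. The smoothing indices satisfy $\mu_n\searrow0$ and $\mu_{n+1}^{-1}-\mu_n^{-1}\to0$, and the stepsizes are small, predetermined and comparable to $\mu_n$. For rank-one $\ell_1$ factorization of a rank-one matrix, the probability of missing a fixed small accuracy is of order $\exp(-\Theta(\sum_{n<T}\mu_n^2))$ if the matrix has a zero entry, and $\exp(-\Theta(\sum_{n<T}\mu_n))$ otherwise. For scalar-output two-layer linear networks with a coercive loss that is a sum of a smooth convex function and a polyhedral convex function, the first expression is an upper bound, and it is attained in examples. In particular, the standard choice $\mu_n\propto n^{-1/3}$ solves both problems globally from almost every point of the initial ball, without injected noise.

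## I. Introduction

This paper concerns a convex nonsmooth loss evaluated at a product of two factors.

**Problem I.1.** Minimize
$$f(w):=\ell(XY^{\mathsf T})\quad\text{over } w=(X,Y)\in\mathbb R^{m\times r}\times\mathbb R^{k\times r},$$
where $\ell=q+g\circ A$ and the following hold:

1. $q$ is convex with a Lipschitz gradient, and $A$ is a linear operator into a Euclidean space.
2. $g$ is convex and $L_g$-Lipschitz, and $g-g(0)$ agrees near the origin with a positively homogeneous function. Every finite polyhedral convex function and every norm qualifies.
3. $\ell$ is coercive, and $\ell^\star:=\min\ell<\ell(0)$.
4. One of two cases applies, in both of which $\min f=\ell^\star$:
   - **(N)** $k=1$, with $m$ and $r$ arbitrary.
   - **(F)** $r=1$, $q=0$, $A=\mathrm{Id}$ and $g=\|\cdot-M\|_1$, where $\operatorname{rank}M=1$.

Case (N) is a two-layer linear network with scalar output. It covers coercive least absolute deviation, LASSO and regularized hinge losses. Case (F) is the noiseless rank-one model of robust principal component analysis. Both can have *spurious*, i.e., non-global, local minimizers. Laurent and von Brecht [6] showed that nondifferentiable convex losses create such points in linear networks. Josz and Lai [7] showed that (F) has them exactly when $M$ has a zero entry.

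Variable smoothing [3], [4] replaces $g$ by its Moreau envelope of index $\mu_n$ and takes one gradient step for each index. The proximal variable smoothing of Kume and Yamada [1], [2] admits a nonlinear inner mapping, so it applies to Problem I.1. Its guarantee is subsequential stationarity, which holds for $\mu_n\propto n^{-1/\alpha}$ with any $\alpha\ge1$. This guarantee does not distinguish a spurious local minimizer from a solution.

We ask how the probability of failure decays when this deterministic algorithm starts at a random point. An example suggests the time scale. For $f=|x_1y|+|x_2y-1|$, the points with $y=0$ and $|x_2|<|x_1|$ are spurious local minimizers. After smoothing with a small index $\mu$ and minimizing over $y$, the cost there becomes $1-\mu/2-\mu x_2^2/(2x_1^2)$. The plateau thus acquires a slope of order $\mu$, and a stepsize of order $\mu$ moves the iterate by order $\mu^2$.

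Theorem III.4 turns this observation into global bounds, which match in case (F) up to constants. The main difficulty is that each iteration can contract volume by a constant factor, while the instability is only of order $\mu_n^2$ per iteration. We must show that the algorithm does not compress a large set of initial points onto the top of the tilted plateau. Section III reduces the theorem to such a volume estimate. Sections IV and V prove the estimate for (N) and (F).

**Notation.** $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|\cdot\|_1$ is the entrywise $\ell_1$-norm. An index set as a subscript denotes restriction, and $\mathbf 1_I$ is the indicator vector of $I$. The positive constants $c,C$ may change from line to line. They may depend on the problem, the parameter sequences, the initial ball and the accuracy, but never on the initial point, the iteration or the time horizon. The notation $o(\cdot)$ refers to $n\to\infty$ and is uniform in the same sense.

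## II. Preliminary on Smoothed Losses

We use standard facts from [15]. For $\mu>0$, the Moreau envelope is
$${}^\mu g(z)=\max_\lambda\Big\{\langle\lambda,z\rangle-g^*(\lambda)-\frac\mu2\|\lambda\|^2\Big\},\tag{1}$$
and ${}^0g:=g$. The maximizer is $\lambda=\nabla{}^\mu g(z)$. It is characterized by $\lambda\in\partial g(z-\mu\lambda)$ and satisfies $\|\lambda\|\le L_g$. Hence
$$0\le{}^\nu g-{}^\mu g\le L_g^2(\mu-\nu)/2\qquad(0\le\nu\le\mu).\tag{2}$$

Put $\ell_\mu:=q+{}^\mu g\circ A$ and $f_\mu(w):=\ell_\mu(XY^{\mathsf T})$. Given $\mu_1>0$, there is $\beta>0$ such that $\nabla\ell_\mu$ is $\beta/\mu$-Lipschitz for all $\mu\le\mu_1$. We take $\beta=1$ in case (F). Thus
$$\langle\nabla\ell_\mu(Z)-\nabla\ell_\mu(Z'),Z-Z'\rangle\ge\frac\mu\beta\|\nabla\ell_\mu(Z)-\nabla\ell_\mu(Z')\|^2.\tag{3}$$

Let $\lambda_0$ be the least-norm element of $\partial g(0)$. Near the origin, $g-g(0)$ is the support function of $\partial g(0)$, and $\lambda_0$ maximizes $\langle\cdot,-\lambda_0\rangle$ over this set. Therefore $\nabla{}^\mu g(0)=\lambda_0$ for all small $\mu$. For these $\mu$, the matrix $P:=\nabla\ell_\mu(0)\in\partial\ell(0)$ is independent of $\mu$, and $P\ne0$ because $\ell(0)>\ell^\star$.

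At a pair $(w,\mu)$, we write
$$Z:=XY^{\mathsf T},\qquad\Lambda:=\nabla\ell_\mu(Z),\qquad D:=\|\nabla f_\mu(w)\|=\|(\Lambda Y,\Lambda^{\mathsf T}X)\|,$$
$$G=G(Z,\mu):=\ell_\mu(Z)-\ell_\mu(0),\qquad H:=\frac\mu2\big(\|\nabla{}^\mu g(AZ)\|^2-\|\lambda_0\|^2\big).$$
For small $\mu$, we have $\ell_\mu(0)=\ell(0)-\mu\|\lambda_0\|^2/2$. So (1) gives, for small $\mu>0$ and small $\nu\ge0$,
$$G(Z',\nu)\ge G+\langle\Lambda,Z'-Z\rangle-(\nu/\mu-1)H.\tag{4}$$
Taking $Z'=0$ and $\nu\in\{0,\mu\}$, and using convexity at the origin, we obtain
$$\langle P,Z\rangle\le G,\qquad\max\{G,G+H\}\le\langle\Lambda,Z\rangle\le D\min\{\|X\|,\|Y\|\}.\tag{5}$$

**Lemma II.1.** Let $R>0$ and let $\mathcal I\subset(\ell^\star,\ell(0))$ be compact. There is $c>0$ such that $D\ge c$ whenever $\|w\|\le R$, $\mu\le c$ and $f(w)\in\mathcal I$.

*Proof.* Otherwise, compactness and the closed graph of $\partial g$ give a stationary point $w$ with $f(w)\in\mathcal I$. That is, $\Lambda Y=0$ and $\Lambda^{\mathsf T}X=0$ for some $\Lambda\in\partial\ell(Z)$.

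In case (N), $\|\Lambda Y\|=\|\Lambda\|\|Y\|$. Hence $\Lambda=0$ or $Y=0$, so $f(w)\in\{\ell^\star,\ell(0)\}$.

In case (F), change signs so that $M=uv^{\mathsf T}$ with $u,v\ge0$, and let $I,J$ be the supports of $u,v$. By [7, Lemma 2], a stationary point $(x,y)$ with $xy^{\mathsf T}\notin\{0,M\}$ satisfies
$$x_{I^c}=0,\quad y_{J^c}=0,\quad\sum_{i\in I}x_i=\sum_{j\in J}y_j=0,\quad xy^{\mathsf T}\le M.$$
Its value is then $\|M\|_1=\ell(0)$. In both cases, $f(w)\in\mathcal I$ is impossible. ∎

## III. Proximal Variable Smoothing from a Random Initial Point

### A. Algorithm and main result

Fix $R_0,\mu_1>0$, and draw $w_1$ uniformly from $\mathbb B:=\{\|w\|\le R_0\}$. The iteration is
$$w_{n+1}=w_n-\gamma_n\nabla f_{\mu_n}(w_n).\tag{6}$$
We call $(w_n)$ an orbit. A subscript $n$ denotes evaluation at $(w_n,\mu_n)$.

To specify the stepsizes, put
$$\bar E:=\max_{\mathbb B}f+L_g^2\mu_1/2,\qquad B_1:=\max\{\|Z\|:\ell(Z)\le\bar E\},$$
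$$B_2:=R_0^2+2\mu_1(\bar E-\ell^\star),\qquad R:=\big(r(4B_1^2+B_2^2)\big)^{1/4}.$$
Choose $L$ so that $\nabla f_\mu$ is $L/\mu$-Lipschitz on $\{\|w\|\le2R\}$ for all $\mu\le\mu_1$. Set $\bar\kappa:=\min\{1,(2L)^{-1},(4\beta R^2)^{-1}\}$.

**Assumption III.1.** The sequences $(\mu_n)$ and $(\gamma_n)$ do not depend on $w_1$, and:

- (a) $\mu_n\searrow0$ and $\mu_{n+1}^{-1}-\mu_n^{-1}\to0$.
- (b) $\underline\kappa\mu_n\le\gamma_n\le\bar\kappa\mu_n$ for some $\underline\kappa>0$.

This assumption is in force from now on. Write
$$t_n:=\sum_{l<n}\mu_l,\qquad\tau_n:=\sum_{l<n}\mu_l^2,\qquad\omega_n:=\frac{\mu_n}{\mu_{n+1}}-1.$$
Condition (a) implies
$$\omega_n=o(\mu_n),\qquad t_n\to\infty,\qquad\mu_n^{-1}=e^{o(t_n)},\qquad\sum_n\omega_n^2<\infty.\tag{7}$$
The last statement follows from $\omega_n^2\le C\mu_{n+1}\omega_n=C(\mu_n-\mu_{n+1})$.

**Lemma III.2.** Every orbit satisfies $\|w_n\|\le R$. The quantity $E_n:=f_{\mu_n}(w_n)+L_g^2\mu_n/2$ is at least $f(w_n)$, and
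$$f_{\mu_n}(w_{n+1})\le f_{\mu_n}(w_n)-\gamma_nD_n^2/2,\qquad E_{n+1}\le E_n-\gamma_nD_n^2/2.\tag{8}$$
In particular, $f(w_n)$ converges. For each fixed $N$, the map $w_1\mapsto w_N$ is bi-Lipschitz on $\mathbb B$.

*Proof.* Suppose $\|w_l\|\le R$ for $l\le n$. Since $\nabla f_\mu(0)=0$, we have $\|w_{n+1}\|\le2R$. The descent lemma and (2) give (8) up to time $n$. Hence $\|Z_{n+1}\|\le B_1$.

Following [13], consider $S_l:=X_l^{\mathsf T}X_l-Y_l^{\mathsf T}Y_l$. The terms linear in $\gamma_l$ cancel in $S_{l+1}-S_l$, so
$$\|S_{l+1}-S_l\|\le\gamma_l^2D_l^2\le2\mu_1(E_l-E_{l+1}).$$
Thus $\|S_{n+1}\|\le B_2$. The inequality
$$\|w\|^4\le r\|X^{\mathsf T}X+Y^{\mathsf T}Y\|^2=r(\|S\|^2+4\|Z\|^2)$$
closes the induction. The last claim holds because $\gamma_n\nabla f_{\mu_n}$ is $1/2$-Lipschitz on the ball of radius $R$. ∎

**Remark III.3 (Examples satisfying Assumption III.1).** Iteration (6) is [1, Algorithm 1] with smooth term $q(XY^{\mathsf T})$, inner mapping $A(XY^{\mathsf T})$, and the indicator of $\{\|w\|\le2R\}$ as the proximal term. By Lemma III.2, the projection is never active and the Armijo condition of [1] holds with constant $1/2$. Condition (a) holds for $\mu_n=\mu_1n^{-1/\alpha}$ with any $\alpha>1$. Condition (b) holds for the explicit stepsize rule of [1] when its Armijo constant is close enough to $1$. Backtracking is not covered.

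We call (F) the *dense case* when $M$ has no zero entry. Put $\sigma_n:=t_n$ in the dense case and $\sigma_n:=\tau_n$ otherwise.

**Theorem III.4 (Failure probability).** Consider Problem I.1 and iteration (6) under Assumption III.1. Fix $0<\varepsilon<\ell(0)-\ell^\star$, and let
$$\mathcal P_T:=\Pr\big(f(w_T)>\ell^\star+\varepsilon\big).$$
There are $c,C>0$, independent of $T$, for which the following hold.

- (a) $\mathcal P_T\le Ce^{-c\sigma_T}$ for every $T$.
- (b) In case (F), $\mathcal P_T\ge ce^{-C\sigma_T}$ for every $T$. The same holds in case (N) with $m>r$, $q=0$, $A=\mathrm{Id}$ and $g=\|\cdot-(0,\dots,0,1)^{\mathsf T}\|_1$.
- (c) If $\sigma_T\to\infty$, then $f(w_n)\to\ell^\star$ for almost every $w_1\in\mathbb B$. In the cases listed in (b), this condition is also necessary.

For case (F) with $\mu_n=\mu_1n^{-1/\alpha}$, the failure probability behaves as follows as $T\to\infty$.

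| Schedule | $M$ has a zero entry | $M$ has no zero entry |
|---|---|---|
| $1<\alpha<2$ | bounded away from $0$ | $\exp(-\Theta(T^{1-1/\alpha}))$ |
| $\alpha=2$ | $T^{-\Theta(1)}$ | $\exp(-\Theta(T^{1/2}))$ |
| $\alpha>2$ | $\exp(-\Theta(T^{1-2/\alpha}))$ | $\exp(-\Theta(T^{1-1/\alpha}))$ |

**Remark III.5 (Relation to previous works).**

- (a) *Variable smoothing.* The guarantees in [1]–[4] concern stationarity. Tao [5] proves whole-sequence convergence to a stationary point for a related splitting method, with definable data, a linear inner mapping and $1\le\alpha<2$. Theorem III.4 treats a narrower class of problems and concludes global optimality.
- (b) *Nonsmooth factorization.* Josz and Lai [8] show that the constant-step subgradient method leaves a neighborhood of certain spurious local minimizers from almost every nearby point. That result is local. Cai, Lai and Li [10, Section 3] obtain almost-everywhere global convergence of the subgradient method for the symmetric rank-one problem, which has no spurious local minimizer [9]. We know of no earlier global convergence theorem for an unperturbed first-order method that covers the spurious local minimizers of (F) or (N), nor of matching bounds on the failure probability.
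- (c) *Technique.* Stable-manifold arguments such as [11] use a fixed $C^2$ cost. Our surrogates are only $C^{1,1}$, their curvature is unbounded, and their negative curvature can vanish in the limit. Bounding the width of a stuck region by comparing two orbits is an idea of Jin et al. [12], who apply it after injecting noise. The length estimate in Lemma V.2 adapts the classical Łojasiewicz argument [14].

### B. Reduction to a volume estimate

Sections IV and V verify the following condition.

**Condition (C).** There is $c_0>0$ such that, whenever $\|w\|\le R$, $\mu\le c_0$ and $G\ge-c_0$,
$$H\le|G|+CD^2,\qquad-G\le C\min\{D,D^2/\mu\}.$$
In the dense case, also $-G\le CD^2$.

Assume (C) in this subsection, and define
$$V_n:=\frac{G_n-\gamma_nD_n^2/4}{\mu_n}.$$
Let $N_0$ be a sufficiently large fixed index. In particular, $\mu_n\le c_0$ and $\omega_n\le1/4$ for $n\ge N_0$.

**Lemma III.6.** If $n\ge N_0$ and $G_{n+1}\ge-c_0$, then
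$$V_{n+1}-2\omega_n\max\{V_{n+1},0\}\le V_n-cD_n^2.\tag{9}$$

*Proof.* By (4) and (8),
$$G_{n+1}-\omega_nH_{n+1}\le G(Z_{n+1},\mu_n)\le G_n-\gamma_nD_n^2/2.$$
Insert the bound on $H_{n+1}$ from (C). Since $C\omega_n\le(1-\omega_n)\gamma_{n+1}/4$ for large $n$, we get
$$\mu_{n+1}(V_{n+1}-\omega_n|V_{n+1}|)\le\mu_nV_n-\gamma_nD_n^2/4.$$
Divide by $\mu_n=(1+\omega_n)\mu_{n+1}$ and consider the two signs of $V_{n+1}$. ∎

For $K\ge N_0$, define the compact set of *stalled* initial points
$$\mathcal S_K:=\{w_1\in\mathbb B: V_n\ge-e^{-t_K}\text{ for }N_0\le n\le K+1\}.$$

**Lemma III.7.** Theorem III.4(a) follows from the estimate
$$\operatorname{vol}(\mathcal S_K)\le Ce^{-ct_K}\qquad(K\ge N_0).\tag{10}$$

*Proof.* We may assume that $\sigma_T$ is large, since otherwise we can enlarge $C$. Suppose $f(w_T)>\ell^\star+\varepsilon$.

If $G_n<-c_0$ for some $N_0\le n\le T$, then (2) and (8) give
$$\ell^\star+\varepsilon/2\le f(w_l)\le\ell(0)-c_0/2\qquad(n\le l\le T).$$
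Lemma II.1 and (8) then force $t_T-t_n\le C$. Hence there is $T'\le T$ with $\sigma_{T'}\ge\sigma_T-C$ such that $G_n\ge-c_0$ for $N_0\le n\le T'$.

Now let $n\ge N_0$ satisfy $\sigma_n\le\sigma_T/2$ and $V_n<0$. By (9), $s_l:=-V_l$ is positive for $n\le l\le T'$, and $s_{l+1}\ge s_l+cD_l^2$ for $n\le l<T'$. Condition (C) gives $\mu_ls_l\le C\min\{D_l,D_l^2/\mu_l\}$. Therefore
$$s_{l+1}\ge s_l\big(1+c\mu_l^2(1+s_l)\big).$$
Since $\mu_l^2(1+s_l)$ is bounded, taking reciprocals yields, with a smaller $c$,
$$1+s_{l+1}^{-1}\le(1-c\mu_l^2)(1+s_l^{-1}).$$
Thus $1+s_n^{-1}\ge e^{c(\tau_{T'}-\tau_n)}$. In the dense case, we use instead $s_{l+1}\ge(1+c\mu_l)s_l$ and $s_{T'}\le C/\mu_{T'}\le e^{o(t_T)}$. In either case, $s_n\le e^{-c_*\sigma_T}$ for a constant $c_*>0$.

Let $K$ be the first index with $t_K\ge c'\sigma_T$. Take the constant $c'$ small enough that $\sigma_{K+1}\le\sigma_T/2$ and $t_K\le c_*\sigma_T$. Then $w_1\in\mathcal S_K$, and (10) gives the claim. ∎

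On $\mathcal S_K$, we have $G_n\ge-\mu_n\ge-c_0$ for $N_0\le n\le K+1$. Put
$$U_n:=V_n+2e^{-t_K}\ge\max\{|V_n|,e^{-t_K}\}.$$
For $N_0\le n\le K$, (9) gives
$$(1-2\omega_n)U_{n+1}\le U_n-cD_n^2,\qquad D_n^2+|G_n|/\mu_n\le CU_n.\tag{11}$$
Suppose in addition that $G_l\le CD_l^2$ for $n_0\le l\le K$, where $n_0\ge N_0$. For large $l$ in this range, (7) and (11) give $U_{l+1}\le(1-c\mu_l)U_l+C\mu_le^{-t_K}$. Since always $U_{l+1}\le2U_l$, it follows that
$$U_n\le C\big(e^{-c(t_n-t_{n_0})}U_{n_0}+e^{-t_K}\big)\qquad(n_0\le n\le K).\tag{12}$$

### C. Proof of Theorem III.4(b) and (c)

Since $\Lambda_n$ is bounded, $\|w_{n+1}\|\le(1+C\mu_n)\|w_n\|$. All initial points with $\|w_1\|\le ce^{-Ct_T}$ therefore fail at time $T$. This proves (b) in the dense case.

In the other cases of (b), we may assume that the first $r$ rows of the target vanish, after exchanging the factors and permuting rows if necessary. Choose $\bar X$ with top block a positive multiple of the $r\times r$ identity, all other rows zero, and $\|\bar X\|<R_0$. Then $(\bar X,0)$ is fixed by every step (6).

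Let $d_n:=\|X_n-\bar X\|$, and let $\hat X_n$ be the top block of $X_n$. If $d_n$ is small and $\|Y_n\|\le\mu_n/R$, the top block of $\Lambda_n$ is $\hat X_nY_n^{\mathsf T}/\mu_n$. Thus $Y_{n+1}$ differs from $Y_n(\mathrm{Id}-\gamma_n\hat X_n^{\mathsf T}\hat X_n/\mu_n)$ by at most $C\mu_nd_n$. This gives
$$\|Y_{n+1}\|\le(1-c)\|Y_n\|+C\mu_nd_n,\qquad d_{n+1}\le d_n+C\mu_n\|Y_n\|.$$
Since $\mu_{n+1}/\mu_n\to1$, there are constants $N,C_1,C_2$ such that the bounds
$$d_n\le he^{C_2\tau_n},\qquad\|Y_n\|\le C_1\mu_nhe^{C_2\tau_n}$$
pass from $n$ to $n+1$ whenever $n\ge N$ and $he^{C_2\tau_n}$ is below a small constant.

Take $h=ce^{-C_2\tau_T}$. By Lemma III.2, the bounds hold for all $n\le N$ if $w_1$ is within distance $c'h$ of $(\bar X,0)$. For small $c$, these initial points have $Z_T$ so close to $0$ that they fail at time $T$. This proves (b).

Since $f(w_n)$ converges, Fatou's lemma gives
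$$\Pr\big(\lim f(w_n)>\ell^\star+\varepsilon\big)\le\liminf_T\mathcal P_T,\qquad\Pr\big(\lim f(w_n)\ge\ell^\star+\varepsilon\big)\ge\limsup_T\mathcal P_T.$$
So (c) follows from (a) and (b). ∎

It remains to prove (C) and (10), and it suffices to prove (10) for large $K$. We will compare two orbits $(w_n)$ and $(w_n')$. A prefix $\delta$ denotes their difference and a bar denotes their average. We use the exact identities
$$\delta Z=\delta X\bar Y^{\mathsf T}+\bar X\delta Y^{\mathsf T},\qquad\Delta:=\delta\nabla f_\mu=(\bar\Lambda\delta Y,\bar\Lambda^{\mathsf T}\delta X)+(\delta\Lambda\bar Y,\delta\Lambda^{\mathsf T}\bar X).\tag{13}$$

## IV. Application to Two-Layer Linear Networks

Consider case (N). If $c_0$ is small, $\mu\le c_0$ and $G\ge-c_0$, then $\ell_\mu(Z)$ exceeds the value of $\ell_\mu$ at a minimizer of $\ell$ by a positive constant. Convexity gives $\|\Lambda\|\ge c$. Since $D\ge\|\Lambda\|\|Y\|$ and $\|\Lambda-P\|\le C\|Y\|/\mu$, we get
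$$\|Y\|\le CD,\qquad\|P^{\mathsf T}X\|\le C\min\{1,D/\mu\}.\tag{14}$$
Together with (5), this proves (C) and $G\le CD^2$. By (7), (11), (12) and (14), every orbit from $\mathcal S_K$ satisfies
$$\|Y_n\|+\|P^{\mathsf T}X_n\|\le Ce^{-ct_n}\qquad(N_0\le n\le K).\tag{15}$$
So $X_K$ lies in a thin slab. The next lemma shows that it cannot be compressed into that slab.

**Lemma IV.1.** There is $N$, independent of $K$, with the following property. If $K\ge N$ and two orbits from $\mathcal S_K$ satisfy $Y_N=Y_N'$, then $\|\delta X_N\|\le2\|\delta X_K\|$.

*Proof.* Put $\theta:=(\beta R^2)^{-1}$ and $\chi(X,Y):=\langle P,XY^{\mathsf T}\rangle$, and define
$$Q_n:=\|\delta X_n\|^2-\|\delta Y_n\|^2-\theta\mu_{n-1}\chi(\delta w_n).$$
For large $n$,
$$Q_n\le2\|\delta X_n\|^2,\qquad\|\delta w_n\|^2\le2Q_n+4\|\delta Y_n\|^2.\tag{16}$$

We drop the index $n$, and write $e:=\|Y\|+\|Y'\|$ and $\Pi:=(P\delta Y,P^{\mathsf T}\delta X)$. By (3) and (13),
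$$\langle(-\delta X,\delta Y),\Delta\rangle=\langle\delta\Lambda,\delta Z\rangle-2\langle\delta\Lambda,\delta X\bar Y^{\mathsf T}\rangle\ge\frac\mu\beta\|\delta\Lambda\|^2-e\|\delta\Lambda\|\|\delta w\|.$$
Also $\|\Delta-\Pi\|\le R\|\delta\Lambda\|+Ce\|\delta w\|/\mu$, so
$$\langle\Pi,\Delta\rangle\ge\tfrac12\|\Pi\|^2+\tfrac12\|\Delta\|^2-R^2\|\delta\Lambda\|^2-Ce^2\|\delta w\|^2/\mu^2.$$
Since $k=1$ and $P\ne0$, we have $\|\delta Y\|\le C\|\Pi\|$ and $|\chi(\delta w)|\le C\|\Pi\|^2$. Moreover, $\mu_{n-1}-\mu_n=o(\mu_n^2)$. Expanding $\delta w_{n+1}=\delta w-\gamma\Delta$ therefore gives
$$\begin{aligned}
Q_{n+1}-Q_n\ge{}&\frac{\gamma\mu}\beta\|\delta\Lambda\|^2-2\gamma e\|\delta\Lambda\|\|\delta w\|-Ce^2\|\delta w\|^2\\
&+\gamma\Big(\frac{\theta\mu}2-\gamma-C\mu\gamma\Big)\|\Delta\|^2+\Big(\frac{\theta\mu\gamma}2-o(\mu^2)\Big)\|\Pi\|^2.
\end{aligned}$$
The coefficient of $\|\Delta\|^2$ is nonnegative for large $n$, because $\gamma\le\theta\mu/4$. Completing the square in $\|\delta\Lambda\|$ gives
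$$Q_{n+1}-Q_n\ge c\mu_n^2\|\delta Y_n\|^2-Ce_n^2\|\delta w_n\|^2.$$

By (7) and (15), $e_n=o(\mu_n)$, and $\sum_{n=N}^Ke_n^2$ is uniformly small for large $N$. Using (16), we get $Q_{n+1}\ge(1-Ce_n^2)Q_n$ for $N\le n<K$. Hence
$$2\|\delta X_K\|^2\ge Q_K\ge Q_N/2=\|\delta X_N\|^2/2.\qquad∎$$

Now fix $Y_N$, and consider the matrices $X_N$ that arise from $\mathcal S_K$ with this value of $Y_N$. By Lemma IV.1 and (15), they form a $2$-Lipschitz image of a subset of
$$\{X:\|X\|\le R,\ \|P^{\mathsf T}X\|\le Ce^{-ct_K}\}.$$
Their volume is thus at most $Ce^{-ct_K}$. Fubini's theorem and the bi-Lipschitz map $w_1\mapsto w_N$ give (10). This completes the proof in case (N).

## V. Application to $\ell_1$ Rank-One Factorization

### A. Error bounds

Consider case (F), and write $w=(x,y)$. After sign changes, $M=uv^{\mathsf T}$ with $u,v\ge0$. Let $I,J$ be the supports of $u,v$, and put $\Omega:=I\times J$ and $m_0:=\min_\Omega M_{ij}$. Define
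$$\xi:=\sum_{i\in I}x_i,\qquad\zeta:=\sum_{j\in J}y_j,\qquad a:=\|x_{I^c}\|^2,\qquad b:=\|y_{J^c}\|^2.$$

Assume $\mu\le m_0/2$, so that $P=-\mathbf 1_I\mathbf 1_J^{\mathsf T}$. The matrix $\Gamma:=\Lambda-P$ has entries $\varphi_{ij}(x_iy_j)$, where:

- off $\Omega$, $\varphi_{ij}(z)$ is the projection of $z/\mu$ onto $[-1,1]$;
- on $\Omega$, $\varphi_{ij}(z)$ is the projection of $1+(z-M_{ij})/\mu$ onto $[0,2]$, which vanishes for $z\le m_0/2$.

Put $\rho_{ij}:=\int_0^{Z_{ij}}\varphi_{ij}$ and $\rho:=\sum_{i,j}\rho_{ij}$. Then
$$G=\rho-\xi\zeta,\qquad\mu\Gamma_{ij}^2/2\le\rho_{ij}\le\Gamma_{ij}Z_{ij}.\tag{17}$$
The lower bound on $\rho_{ij}$ is an equality if $|\Gamma_{ij}|<1$. Each nonzero $\Gamma_{ij}$ has the sign of $x_iy_j$, so
$$\begin{aligned}
\partial_{x_i}f_\mu&=-\zeta[\mathbf 1_I]_i+\operatorname{sgn}(x_i)\sum_j|\Gamma_{ij}y_j|,\\
\partial_{y_j}f_\mu&=-\xi[\mathbf 1_J]_j+\operatorname{sgn}(y_j)\sum_i|\Gamma_{ij}x_i|.
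\end{aligned}\tag{18}$$
If $|\zeta|>D$, every $x_i$ with $i\in I$ must therefore have the sign of $\zeta$. Together with the symmetric statement, this gives
$$|\zeta|>D\ \Rightarrow\ |\xi|=\|x_I\|_1,\qquad|\xi|>D\ \Rightarrow\ |\zeta|=\|y_J\|_1.\tag{19}$$

**Lemma V.1.** There is $c_0>0$ such that, for $\|w\|\le R$, $\mu\le c_0$ and $G\ge-c_0$, at least one of the following holds:
$$\text{(I)}\ \ \min\{\|x\|,\|y\|\}\le CD,\qquad\qquad\text{(II)}\ \ |\xi|+|\zeta|\le CD.$$
Alternative (II) holds whenever $\Gamma_\Omega\ne0$, and always in the dense case. Moreover:

- (a) $\mu\|\Gamma\|^2/2\le|G|+CD^2$ and $|\xi|+|\zeta|\le CD/\mu$, and Condition (C) holds.
- (b) $G\le C(D^2+\mu^{1/3}D^{4/3})$.
- (c) $G\le CD^2$ if $\max\{a,b,\min(\|x\|^2,\|y\|^2)\}\ge\mu/8$.

*Proof.* To prove the alternative, assume by symmetry that $|x_{i^*}|=\|x\|_\infty\ge\|y\|_\infty$. For $j\notin J$ and any $i$, (18) gives $|\Gamma_{ij}y_j|\le|\Gamma_{i^*j}x_{i^*}|\le D$. Applying (18) to a row $i\in I$, we obtain
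$$|\zeta|\le C(D+\|\Gamma_\Omega\|_1).\tag{20}$$

Suppose $\Gamma_\Omega\ne0$. Then $\|x_I\|_1,\|y_J\|_1\ge m_0/(2R)$. We may assume $D\le c_0$, since otherwise (II) is trivial. On $\Omega$, we have $\rho_{ij}\le\Gamma_{ij}(Z_{ij}-m_0/2)$. Hence
$$\frac{m_0}2\|\Gamma_\Omega\|_1\le\langle\Lambda,Z\rangle-G\le(R+1)c_0.$$
For small $c_0$, (20) gives $|\zeta|<\|y_J\|_1$. By (19), $|\xi|\le D<\|x_I\|_1$, and then $|\zeta|\le D$. This is (II).

Suppose $\Gamma_\Omega=0$. Then $|\zeta|\le CD$ by (20). If $|\xi|\le D$, as is automatic in the dense case, (II) holds. Otherwise (19) gives $\|y_J\|_1\le CD$, and there are two possibilities.

- If $\|x\|_\infty^2\le\mu$, a column $j\in J$ gives $|\xi|\le D+\sum_ix_i^2|y_j|/\mu\le CD$. This is (II).
- If $\|x\|_\infty^2>\mu$, every $j\notin J$ satisfies $D\ge|x_{i^*}|\min\{1,|x_{i^*}y_j|/\mu\}\ge|y_j|$. This gives (I).

(a) Under (II), the first bound follows from (17), and the second is immediate. Under (I), convexity and $1/\mu$-smoothness of $\ell_\mu$ give
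$$G+\mu\|\Gamma\|^2/2\le\langle\Lambda,Z\rangle\le CD^2.$$
Also $\|\Gamma\|\le\|Z\|/\mu\le CD/\mu$, so (18) gives $|\xi|+|\zeta|\le CD/\mu$. Condition (C) now follows from $H\le\mu\|\Gamma\|^2/2$, $-G\le|\xi\zeta|$ and $\min\{|\xi|,|\zeta|\}\le CD$.

(b), (c) Under (I), use (5). Under (II), (18) gives $|\Gamma_{ij}x_i|+|\Gamma_{ij}y_j|\le CD$, and thus $\Gamma_{ij}^2|Z_{ij}|\le CD^2$. By (17), $\rho_{ij}\le CD^2$ if $(i,j)\in\Omega$ or $|\Gamma_{ij}|\ge1$. The remaining entries satisfy $|Z_{ij}|=\mu|\Gamma_{ij}|$ and $\rho_{ij}=\mu\Gamma_{ij}^2/2$. For them $\mu|\Gamma_{ij}|^3\le CD^2$, which proves (b).

For (c), it suffices to show $|\Gamma_{ij}|\le CD/\sqrt\mu$ off $\Omega$, where $|\Gamma_{ij}|$ is nondecreasing in $|x_i|$ and $|y_j|$. If $a\ge\mu/8$, each column has a position off $\Omega$ with $|x_i|\ge c\sqrt\mu$. Apply $|\Gamma_{ij}x_i|\le CD$ at the position off $\Omega$ in that column with the largest $|x_i|$. The case $b\ge\mu/8$ is symmetric. If $\|x\|^2,\|y\|^2\ge\mu/8$, use the largest $|x_i|$ for the columns $j\notin J$, and the largest $|y_j|$ for the rows $i\notin I$. ∎

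### B. Dynamics of stalled orbits

**Lemma V.2.** Uniformly over $K$ and over orbits from $\mathcal S_K$:

- (a) $U_n=o(1)$, and $\sum_{l=n}^K\|w_{l+1}-w_l\|\le C\sqrt{\mu_n}\,U_n^{1/4}$ for $N_0\le n\le K$.
- (b) $\|\Gamma_n\|=o(1)$ for $t_n\le t_K-1$.
- (c) $(\Gamma_n)_\Omega=0$ for all large $n$ with $t_n\le t_K-1$.

*Proof.* (a) If $U_n\ge4e^{-t_K}$, then $U_n\le2G_n/\mu_n$, and Lemma V.1(b) gives
$$D_n^2\ge c\mu_n\min\{U_n,U_n^{3/2}\}.\tag{21}$$
Fix $\eta>0$. For large $n$, (11) and (21) show that $U_n\ge\eta$ implies $U_{n+1}\le(1-c_\eta\mu_n)U_n$. We also have $U_{n+1}\le2U_n$ and $U_{N_0}\le C$. Hence $U_n\le2\eta$ after a time independent of the orbit and of $K$.

Let $W_n:=U_n\prod_{N_0\le l<n}(1-2\omega_l)$. Since $\sum\omega_l^2<\infty$, $W_n$ is comparable to $\mu_n^2U_n$. By (11),
$$W_n-W_{n+1}\ge c\|w_{n+1}-w_n\|^2.$$
If $U_n\ge4e^{-t_K}$, then (21) gives $\|w_{n+1}-w_n\|\ge cW_n^{3/4}$. Otherwise $D_n\le Ce^{-t_K/2}$. By concavity of the fourth root, in both cases
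$$\|w_{n+1}-w_n\|\le C(W_n^{1/4}-W_{n+1}^{1/4})+C\mu_ne^{-t_K/2}.$$
Sum this inequality, and use $t_{K+1}e^{-t_K/4}\le C\sqrt{\mu_K}$ and $U_n\ge e^{-t_K}$.

(b) The indices $l\ge n$ with $t_l<t_n+1$ satisfy $\sum\mu_l\ge1$ and, for large $n$, $\mu_l\ge\mu_n/2$. By (a), one of them has $D_l=o(\sqrt{\mu_l})$. At this time, (11) and Lemma V.1(a) give $\|\Gamma_l\|=o(1)$.

We have $|\xi_l|\le CD_l+\|\Gamma_l\|\sqrt{a_l}$, by (II) if $(\Gamma_l)_\Omega\ne0$ and by (18) otherwise. The analogous bound holds for $\zeta_l$. Since $\|w_l-w_n\|=o(\sqrt{\mu_n})$,
$$|\xi_n|\le o(1)(\sqrt{\mu_n}+\sqrt{a_n}),\qquad|\zeta_n|\le o(1)(\sqrt{\mu_n}+\sqrt{b_n}).$$
At every point,
$$\sqrt a\,|\zeta|+\sqrt b\,|\xi|\le\sum_{(i,j)\notin\Omega}|Z_{ij}|\le\rho+C\mu.$$
Distinguishing whether $\max\{a_n,b_n\}\ge\mu_n$, we obtain $|\xi_n\zeta_n|\le o(1)(\rho_n+\mu_n)$. Since $G_n=o(\mu_n)$, (17) gives $\rho_n=o(\mu_n)$, and hence $\Gamma_n=o(1)$.

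(c) Fix a large $N_1$, and suppose $\Gamma_\Omega\ne0$ at some time in $[N_1,K]$. By (a), both factors have norm at least $m_0/(4R)$ throughout $[N_1,K]$. Lemma V.1(c) and (12) give $U_n\le Ce^{-ct_n}$. By (a) and (7), $\|Z_l-Z_n\|=o(\mu_n)$ for $n\le l\le K$.

So there is a fixed $N_2$ such that, when $t_{N_2}\le t_K-1$, we have $\|\Gamma_{N_2}\|\le1/2$ and $\|Z_l-Z_{N_2}\|\le\mu_{N_2}/4$ for $N_2\le l\le K$. On $\Omega$, the first inequality gives $Z_{N_2}\le M-\mu_{N_2}/2$, and the second then gives $Z_l\le M-\mu_{N_2}/4$. Thus $(\Gamma_l)_\Omega=0$ once $\mu_l\le\mu_{N_2}/4$. ∎

For large $n$ with $t_n\le t_K-1$, Lemma V.2 shows that $\Gamma_{ij}=0$ on $\Omega$ and $\Gamma_{ij}=x_iy_j/\mu$ elsewhere. The vector $p_n:=(\xi_n,\zeta_n)^{\mathsf T}$ then obeys
$$p_{n+1}=\mathcal A_np_n,\qquad\mathcal A_n:=\begin{pmatrix}1-\gamma_nb_n/\mu_n&\gamma_n|I|\\ \gamma_n|J|&1-\gamma_na_n/\mu_n\end{pmatrix}.\tag{22}$$
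The diagonal entries of $\mathcal A_n$ lie in $[3/4,1]$, and all its entries are at least $\gamma_n$.

**Lemma V.3.** Orbits from $\mathcal S_K$ have the following properties.

- (a) For each $\eta>0$, there is $N$, independent of the orbit and of $K$, such that
$$\|\mathcal A_{n-1}\cdots\mathcal A_l\,p\|_1\ge e^{-\eta t_n}\|p\|_1$$
whenever $p\ge0$, $N\le l\le n$ and $t_n\le t_K-1$.
- (b) There is $c_1>0$ such that $\|p_n\|_1\le Ce^{-c_1t_n}$ whenever $t_n\le t_K/4$.

*Proof.* Fix $\eta'>0$. If $a_l>\eta'\mu_l$ at a large time $l$, Lemma V.2(a) gives
$$a_{l'}\ge\eta'\mu_{l'}/4\qquad(l\le l'\le K).\tag{23}$$
The same statement holds for $b$.

(a) Take $\eta'=\eta/4$. In the range of (22), we have $ab\le\mu^2\|\Gamma\|^2=o(\mu^2)$. By (23), once $a>\eta'\mu$ has occurred, $b\le\eta'\mu$ holds from then on.

Expand the matrix product as a sum over paths through the two coordinates, and keep one path. Start at the larger coordinate of $p$ and go to the second coordinate. Stay there while $a\le\eta'\mu$. When this first fails, move to the first coordinate and stay there. The two moves contribute factors at least $\underline\kappa\mu_n$, and every other factor is at least $1-\eta'\gamma$. The resulting lower bound is $c\mu_n^2e^{-2\eta't_n}\|p\|_1$, which proves (a) by (7).

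(b) It suffices to treat large $n$. The set $\mathcal C:=\{\xi\zeta\ge0\}$ is invariant under (22). If $p_{l+1}\notin\mathcal C$, then $p_l\notin\mathcal C$, and
$$\|p_{l+1}\|_1=|\xi_{l+1}-\zeta_{l+1}|\le(1-\gamma_l)\|p_l\|_1.$$
This proves the claim when $p_n\notin\mathcal C$.

Suppose $p_n\in\mathcal C$. Let $K_1$ and $K_2$ be the first indices with $t_{K_1}\ge t_K/2$ and $t_{K_2}\ge3t_K/4$. If $a_l,b_l\le\mu_l/2$ for all $n\le l\le K_1$, the column sums of these $\mathcal A_l$ are at least $1+\gamma_l/2$. Boundedness of $p_{K_1}$ then gives $\|p_n\|_1\le Ce^{-ct_K}$.

Otherwise, (23) gives $\max\{a_l,b_l\}\ge\mu_l/8$ on $[K_1,K]$. By Lemma V.1(c), (11) and (12), $D_{K_2}\le Ce^{-ct_K}$. Lemma V.1(a) and (7) give $\|p_{K_2}\|_1\le Ce^{-ct_K}$. Applying (a) to $\pm p_n$ with a small fixed $\eta$, we again obtain $\|p_n\|_1\le Ce^{-ct_K}$. ∎

### C. Proof of the volume estimate

Put $\eta:=c_1/5$, fix a large $N$, and let $K_0$ be the last index with $t_{K_0}\le t_K/4$. We may assume $K_0\ge N$. Take two orbits from $\mathcal S_K$ with
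$$\delta w_N=h(\mathbf 1_I,\mathbf 1_J),\qquad h>0.$$
Then $\delta p_N\ge0$ and $\|\delta w_N\|\le\|\delta p_N\|_1$.

By (3), (13) and $\gamma R^2\le\mu$,
$$\|\delta w-\gamma(\delta\Lambda\bar y,\delta\Lambda^{\mathsf T}\bar x)\|^2\le\|\delta w\|^2-\gamma(2\mu-\gamma R^2)\|\delta\Lambda\|^2\le\|\delta w\|^2.$$
Since $\bar\Lambda=P+o(1)$, it follows that
$$\|\delta w_{n+1}\|\le(1+\eta\mu_n)\|\delta w_n\|+C\mu_n\|\delta p_n\|_1\qquad(N\le n<K_0).\tag{24}$$

We claim that, componentwise,
$$\delta p_{n+1}\ge(1-\eta\mu_n)\mathcal A_n\delta p_n\ge0\qquad(N\le n<K_0),\tag{25}$$
where $\mathcal A_n$ belongs to the first orbit. Suppose this holds at all times before $n$. Lemma V.3(a) gives
$$\|\delta p_l\|_1\le e^{3\eta t_n}\|\delta p_n\|_1\qquad(N\le l\le n).\tag{26}$$
Iterating (24), we obtain $\|\delta w_n\|\le C(1+t_n)e^{4\eta t_n}\|\delta p_n\|_1$.

Now $\delta p_{n+1}=\mathcal A_n\delta p_n+(\delta\mathcal A_n)p_n'$ and $\|\delta\mathcal A_n\|\le C\|\delta w_n\|$. By Lemma V.3(b) and (7),
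$$\|(\delta\mathcal A_n)p_n'\|_1\le C(1+t_n)e^{-\eta t_n}\|\delta p_n\|_1\le\eta\mu_n\gamma_n\|\delta p_n\|_1,$$
provided $N$ is large; the constant $C$ here does not depend on $N$. Each entry of $\mathcal A_n\delta p_n$ is at least $\gamma_n\|\delta p_n\|_1$. This proves (25) by induction.

Finally, (26) at $n=K_0$ and Lemma V.3(b) give
$$h\le\|\delta p_N\|_1\le Ce^{(3\eta-c_1)t_{K_0}}\le Ce^{-ct_K}.$$
The image of $\mathcal S_K$ at time $N$ therefore meets every line parallel to $(\mathbf 1_I,\mathbf 1_J)$ in a set of diameter at most $Ce^{-ct_K}$. Fubini's theorem and Lemma III.2 give (10). This completes the proof of Theorem III.4. ∎

**Remark V.4 (Symmetric factorization).** Let $M=uu^{\mathsf T}\ne0$, and draw $w_1$ uniformly from $\mathbb B\cap\{x=y\}$. This subspace is invariant, and on it (6) is variable smoothing for $\|xx^{\mathsf T}-M\|_1$ with stepsizes $\gamma_n/2$. Here (I) implies (II), so $-G\le CD^2$. The direction $(\mathbf 1_I,\mathbf 1_I)$ lies in the subspace, so the Fubini argument applies within it. The proof for the dense case therefore gives
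$$ce^{-Ct_T}\le\mathcal P_T\le Ce^{-ct_T},$$
whether or not $u$ has zero entries.

## VI. Conclusion

For Problem I.1 under Assumption III.1, a random initial point is enough for proximal variable smoothing to approach the global minimum almost surely when $\sum\mu_n^2=\infty$. For $\ell_1$ rank-one factorization, we determined the failure probability up to constants in the exponent. With the standard schedule $\mu_n\propto n^{-1/3}$, it is $\exp(-\Theta(T^{2/3}))$ when the target has no zero entry and $\exp(-\Theta(T^{1/3}))$ when it has one. Our constants depend on the data and the dimensions. The analysis leaves open backtracking stepsizes and factorizations in which $m$, $k$ and $r$ all exceed one.
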